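\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\len}{\mathcal{L}}
\newcommand{\pieces}{\mathrm{pieces}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{A short proof of the bound on affine pieces\\ in perturbed gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider ReLU neural networks trained by gradient descent with randomly perturbed updates, a model of round-off errors. Karner, Kazeev and Petersen bounded the expected number of affine pieces of such a network along a line. We prove their theorem, for the whole range of its parameters, in three paragraphs and without auxiliary results. The proof subdivides the line layer by layer and uses one observation: a neuron cuts a segment \emph{at most once}, and with probability \emph{at most the length of the segment divided by the width of its bias noise}. The resulting bound is smaller than the original one, in which the depth and a logarithm of the number of neurons appear as additional factors, and it is attained by certain two-layer networks.
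\end{abstract}

\par\medskip\noindent
\textbf{Keywords:} ReLU neural networks, affine pieces, round-off errors, gradient descent.
\par\smallskip\noindent
\textbf{Mathematics Subject Classification:} 68T07, 65G50, 60D05.

\section{Introduction}

Deep neural networks with the ReLU activation function represent piecewise affine functions, and the number of pieces can grow exponentially with the number of layers~\cite{Telgarsky}. Many constructions in approximation theory exploit this growth, beginning with the approximation of the square function in~\cite{Yarotsky}. It is therefore natural to ask whether training can produce networks with that many pieces.

Karner, Kazeev and Petersen~\cite{KKP} identified round-off errors as an obstruction. Their main theorem shows that, under two assumptions, a single inexact step of gradient descent leaves only polynomially many pieces along a line in expectation. In this note, we give a short and self-contained proof of that theorem. We first recall how round-off errors enter the problem.

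\subsection{Round-off errors as random biases}

Floating-point operations commit relative errors. In the model of~\cite{KKP}, the exact update $b-\lambda u$ of a bias $b$, with step size $\lambda$ and partial derivative $u$, is accordingly replaced by
\[
 b-\lambda(1+\varepsilon\theta)u,
\]
where $\varepsilon>0$ and $\theta$ is uniform on $[-\frac12,\frac12]$. The new bias is thus uniform on an interval of length $\delta=\lambda\varepsilon|u|$, and it is independent of all other parameters. Our proof uses no other property of gradient descent.

\subsection{Contribution}

We work under the two assumptions of~\cite{KKP}. They are stated as Assumptions~\ref{ass:a} and~\ref{ass:b} below and amount to the following.
\begin{itemize}
\item[(A)] The reciprocals of the non-zero bias derivatives, taken in absolute value, sum to at most $c_0N^\nu$, where $N$ is the number of neurons. Neurons with a vanishing bias derivative are inactive after the step.
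\item[(B)] The preactivations of the hidden neurons of the updated network have slope at most one.
\end{itemize}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Under \textup{(A)} and \textup{(B)}, a step of size $\lambda$ with relative perturbation at least $\varepsilon$ in every layer leaves, in expectation, at most $1+c_0N^\nu/(\lambda\varepsilon)$ affine pieces along a segment of unit length.
\end{theorem}

The argument is as follows. Suppose that the line has been cut into segments on which the input of a neuron $\varrho(h+b)$ is affine. The neuron forces a new cut in a segment $[x,y]$ only if $-b$ lies between $h(x)$ and $h(y)$. This has probability at most $|x-y|/\delta$. However many segments there are, their lengths add up to the length of the line. Hence the neuron makes, on average, at most $1/\delta$ cuts per unit length.

The full theorem also allows the noise in any number of final layers to be ignored. This case comes from the same count, because a neuron cuts each segment at most once. The complete proof is Appendix~\ref{app:main}.

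\subsection{Related work}

The proof in~\cite{KKP} has five stages. A lemma on level sets, proved by passing to a product measure, gives a tail bound of order $1/q$ for the event that a neuron creates at least $q$ breakpoints. Since this is not summable, the worst-case bound of~\cite{Telgarsky} is invoked to restrict the range of $q$. A harmonic sum is then estimated, which produces the depth and the logarithm in the result. An induction over sets of breakpoints combines the neurons. Finally, a separate argument on compositions treats the layers whose noise is ignored. The textbook account of networks with random biases in~\cite[Chapter~6]{PZ} also starts from a lemma on level sets. We bound the expectation directly, so the first three stages disappear, and the single inequality~\eqref{eq:count} replaces the last two.

The principle that random biases and moderate slopes lead to few pieces is due to Hanin and Rolnick~\cite{HRa,HRb}. They explain it heuristically in terms of total variation in~\cite[Section~3.2]{HRb}, and their bounds contain no logarithm. The proof in~\cite{HRa} uses the co-area formula and an analysis of the generic structure of region boundaries. It assumes a joint density for the weights, which the model of~\cite{KKP} does not have in general.

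Closest to our argument is the work of Goujon, Etemadi and Unser~\cite{GEU}. Within a general theory of knot densities, they estimate the probability that a ReLU neuron with i.i.d.\ weights and a random bias has a knot on one segment, and they sum over the segments of a polygonal chain. For Gaussian networks, \"Ozkan and Hirsch~\cite{OH} condition on the preceding layers and apply a Kac--Rice formula on each inherited segment. Our estimate~\eqref{eq:cuts} is of the same kind, and can also be seen as an elementary instance of Banach's indicatrix theorem~\cite{Banach}. Layerwise subdivision and the worst-case bound that it yields are standard; see~\cite{STR} and~\cite[Theorem~1 and Algorithm~1]{QWYL}.

We claim none of these ideas as new. Our contribution is to reduce the whole theorem of~\cite{KKP} to one count of sign changes between endpoints. This count needs no level sets, integral formulas, knot densities or genericity arguments, and it uses none of the results cited above.

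\section{Framework}

This section recalls the setting of~\cite[Section~2]{KKP}. We define networks, affine pieces and perturbed updates, then state the two assumptions and comment on them. Throughout, $\varrho(t)=\max\{0,t\}$ acts componentwise and $|\cdot|$ is the Euclidean norm. We put $t^\dagger=1/t$ for $t>0$ and $0^\dagger=0$.

\begin{definition}
Let $d,L\in\N$ and $N_0,\dots,N_L\in\N$ with $N_0=d$ and $N_L=1$. A \emph{neural network} with architecture $(N_0,\dots,N_L)$ is a sequence $\Phi=((A_j,b_j))_{j=1}^L$ with $A_j\in\R^{N_j\times N_{j-1}}$ and $b_j\in\R^{N_j}$. Its \emph{preactivations} are
\[
 \eta_1(x)=A_1x+b_1,\qquad
 \eta_{j+1}(x)=A_{j+1}\,\varrho(\eta_j(x))+b_{j+1}\quad(1\le j<L).
\]
Its \emph{realisation} is $\mathrm R(\Phi)=\eta_L$, and its \emph{number of neurons} is $N=N_0+\dots+N_L$. The pairs $(j,k)$ with $1\le j<L$ and $1\le k\le N_j$ are its \emph{hidden neurons}.
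\end{definition}

\begin{definition}\label{def:pieces}
Let $\kappa\subset\R^d$ be a closed line segment of length $\len(\kappa)$. A \emph{subdivision} of $\kappa$ is the set of closed segments obtained by cutting $\kappa$ at finitely many interior points. For a continuous piecewise affine function $f$, we write $\pieces(f,\kappa)$ for the least cardinality of a subdivision on each member of which $f$ is affine.
\end{definition}

In~\cite[Definition~2.2]{KKP}, one counts instead open sets whose closures cover $\R^d$ and on whose intersections with $\kappa$ the function is affine. The hyperplanes orthogonal to $\kappa$ through the cut points turn a subdivision into equally many such sets. Our upper bounds therefore hold for that count as well.

\begin{definition}[Perturbed update]\label{def:update}
Fix a network $\Phi$, samples $(x_i,y_i)_{i=1}^M$, a differentiable loss $\ell$, a step size $\lambda>0$ and $\varepsilon\in(0,\infty)^L$. Let $U_j$ and $u_j$ be the derivatives of $\frac1M\sum_{i=1}^M\ell(y_i,\mathrm R(\Phi)(x_i))$ with respect to $A_j$ and $b_j$, as given by exact backpropagation with the convention $\varrho'(0)=1$. The \emph{perturbed update} of $\Phi$ is the random network $\widehat\Phi^\varepsilon$ with parameters
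\[
 \widehat A_j=A_j-\lambda(\mathrm{Id}+\varepsilon_j\Theta_j^w)U_j,\qquad
 \widehat b_j=b_j-\lambda(\mathrm{Id}+\varepsilon_j\Theta_j^b)u_j .
\]
Here $\Theta_j^w$ and $\Theta_j^b$, $1\le j\le L$, are diagonal $N_j\times N_j$ matrices, and all their diagonal entries are independent and uniform on $[-\frac12,\frac12]$. We denote the preactivations of $\widehat\Phi^\varepsilon$ by $\hat\eta_j$.
\end{definition}

In particular, $(\widehat b_j)_k$ is independent of the other parameters and uniform on an interval of length
\[
 \delta_{j,k}\coloneqq\lambda\,\varepsilon_j\,|(u_j)_k| .
\]

\begin{definition}
Given step sizes $\lambda_n>0$, the \emph{training sequence} starts at $\widehat\Phi^{\varepsilon,0}=\Phi$. For $n\in\N$, the network $\widehat\Phi^{\varepsilon,n}$ is the perturbed update of $\widehat\Phi^{\varepsilon,n-1}$ with step size $\lambda_n$ and with noise independent of the earlier steps.
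\end{definition}

We have numbered the iterates so that the $n$th step is the one that produces $\widehat\Phi^{\varepsilon,n}$. The two assumptions concern one update and one segment $\kappa$.

\begin{assumption}\label{ass:a}
For given $c_0,\nu>0$, we have
\[
 \sum_{j=1}^{L-1}\sum_{k=1}^{N_j}|(u_j)_k|^\dagger\le c_0N^\nu .
\]
Moreover, every hidden neuron $(j,k)$ with $(u_j)_k=0$ almost surely satisfies $(\hat\eta_j)_k\le0$ on $\kappa$.
\end{assumption}

\begin{assumption}\label{ass:b}
For every hidden neuron $(j,k)$, the function $(\hat\eta_j)_k$ is almost surely $1$-Lipschitz on $\kappa$.
\end{assumption}

These are~\cite[Assumptions~2.6 and~2.7]{KKP}, except that we impose them only along $\kappa$ and express the gradient bound through the Lipschitz condition that it implies.

One point of notation needs care. In~\cite[Assumption~2.7]{KKP}, the gradient bound is written for $\eta_j$, but in the proof of~\cite[Proposition~3.3]{KKP} it is applied to the updated network. We have stated it in the form in which it is used there. This reading is necessary: Proposition~\ref{prop:before} shows that the theorem of~\cite{KKP} would be false if the gradient bound were required only before the update.

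\section{The number of affine pieces after perturbed updates}

We state the bound for one update in Subsection~\ref{sec:one} and its consequence for the training sequence in Subsection~\ref{sec:iteration}. The proofs are in the appendix.

\subsection{Expected number of affine pieces after one update}\label{sec:one}

The following estimate depends on a freely chosen layer $j'$. The hidden layers before $j'$ contribute additively, owing to their noise. The remaining ones are counted as in the worst case.

\begin{theorem}\label{thm:main}
Let $\kappa\subset[0,1]^d$ be a segment, and let $\widehat\Phi^\varepsilon$ be a perturbed update with step size $\lambda$ that satisfies Assumptions~\ref{ass:a} and~\ref{ass:b}. For $j'\in\{1,\dots,L\}$, put $\hat\varepsilon_{j'}=\min\{\varepsilon_1,\dots,\varepsilon_{j'}\}$. Then
\begin{align}
 \E\big(\pieces(\mathrm R(\widehat\Phi^\varepsilon),\kappa)\big)
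 &\le\Big(1+\frac{c_0}{\lambda}\,\len(\kappa)\,\hat\varepsilon_{j'}^{-1}N^\nu\Big)\prod_{j=j'}^{L-1}(1+N_j)\label{eq:new}\\
 &\le\Big(1+\frac{2c_0}{\lambda}\,\len(\kappa)\,j'\,\hat\varepsilon_{j'}^{-1}N^\nu\ln N\Big)(2N)^{L-j'}.\label{eq:old}
\end{align}
\end{theorem}

The bound~\eqref{eq:old} is~\cite[Theorem~3.4]{KKP}. We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}.

\begin{remark}
For $j'=L$, the product in~\eqref{eq:new} is empty, and the depth no longer appears as a factor. The constant in front of $c_0$ cannot be lowered in general, since~\eqref{eq:new} is an equality for the networks of Proposition~\ref{prop:equality}.
\end{remark}

\subsection{Affine pieces along the training sequence}\label{sec:iteration}

Theorem~\ref{thm:main} applies to each step of training, conditionally on the preceding iterate. This gives the next result, proved in Appendix~\ref{app:iteration}.

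\begin{theorem}\label{thm:iteration}
Let $\kappa\subset[0,1]^d$ be a segment and $n\in\N$. Suppose that the $n$th step of the training sequence almost surely satisfies Assumption~\ref{ass:a}, with $c_0=c_0^{(n)}$, and Assumption~\ref{ass:b}. Put
\[
 B_n\coloneqq\min_{1\le j'\le L}\Big(1+\frac{c_0^{(n)}}{\lambda_n}\,\len(\kappa)\,\hat\varepsilon_{j'}^{-1}N^\nu\Big)\prod_{j=j'}^{L-1}(1+N_j).
\]
Then, for every $t\ge1$,
\[
 \mathbb P\big(\pieces(\mathrm R(\widehat\Phi^{\varepsilon,n}),\kappa)\ge tB_n\big)\le\frac1t .
\]
\end{theorem}

Taking $t=2$ and enlarging $B_n$ as in~\eqref{eq:old} gives~\cite[Theorem~3.6]{KKP}.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We construct subdivisions $\cP_1,\dots,\cP_L$ of $\kappa$ such that $\hat\eta_j$ is affine on each member of $\cP_j$, starting with $\cP_1=\{\kappa\}$. Say that the hidden neuron $(j,k)$ \emph{cuts} $[x,y]\in\cP_j$ if $(\hat\eta_j)_k(x)\,(\hat\eta_j)_k(y)<0$. In that case, $(\hat\eta_j)_k$ has exactly one zero in $[x,y]$. Refine $\cP_j$ at all these zeros to obtain $\cP_{j+1}$. On each member of $\cP_{j+1}$, every coordinate of $\hat\eta_j$ is affine and either nonnegative or nonpositive throughout, so $\varrho(\hat\eta_j)$ and $\hat\eta_{j+1}$ are affine there. Thus $\pieces(\mathrm R(\widehat\Phi^\varepsilon),\kappa)\le\#\cP_L$ and, with $Z_{j,k}$ the number of members of $\cP_j$ cut by $(j,k)$,
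\begin{equation}\label{eq:count}
 \#\cP_{j+1}\le\#\cP_j+\sum_{k=1}^{N_j}Z_{j,k}.
\end{equation}

If $\delta_{j,k}=0$, then $Z_{j,k}=0$ almost surely by Assumption~\ref{ass:a}. Otherwise, condition on all parameters except $b=(\widehat b_j)_k$. This fixes $\cP_j$ and the function $h=(\hat\eta_j)_k-b$, while $b$ remains uniform on an interval of length $\delta_{j,k}$. The neuron cuts $[x,y]\in\cP_j$ exactly when $-b$ lies strictly between $h(x)$ and $h(y)$. By Assumption~\ref{ass:b}, this has probability at most $|h(x)-h(y)|/\delta_{j,k}\le|x-y|/\delta_{j,k}$. The lengths $|x-y|$ sum to $\len(\kappa)$, so in both cases
\begin{equation}\label{eq:cuts}
 \E(Z_{j,k})\le\len(\kappa)\,\delta_{j,k}^\dagger .
\end{equation}

For $j<j'$, insert~\eqref{eq:cuts} into the expectation of~\eqref{eq:count} and use Assumption~\ref{ass:a}. For $j\ge j'$, insert $Z_{j,k}\le\#\cP_j$ into~\eqref{eq:count}. This gives
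\[
 \E(\#\cP_{j'})\le1+\len(\kappa)\sum_{j<j'}\sum_{k=1}^{N_j}\delta_{j,k}^\dagger
 \le1+\frac{\len(\kappa)\,c_0N^\nu}{\lambda\,\hat\varepsilon_{j'}},
 \qquad
 \#\cP_L\le\#\cP_{j'}\prod_{j=j'}^{L-1}(1+N_j),
\]
and~\eqref{eq:new} follows. Finally, \eqref{eq:old} holds because $1+N_j\le2N$ and $2j'\ln N\ge2\ln2>1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iteration}}\label{app:iteration}

\begin{proof}
Conditionally on $\widehat\Phi^{\varepsilon,n-1}$, the network $\widehat\Phi^{\varepsilon,n}$ is the perturbed update of a fixed network. Theorem~\ref{thm:main} bounds its conditional expected number of pieces by $B_n$, and Markov's inequality gives the claim.
\end{proof}

\subsection{Two examples}

Neither example is used in the proofs above. In both, $d=1$, $L=j'=2$, $\kappa=[0,1]$ and $\ell(y,y')=(y-y')^2$, and the step size $\lambda>0$ is arbitrary.

\begin{proposition}\label{prop:before}
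The bound~\eqref{eq:old} can fail if Assumption~\ref{ass:b} is imposed on $\eta_j$ instead of $\hat\eta_j$.
\end{proposition}

\begin{proof}
Let $\Phi=((0,1),(1,-1))$, so that $N=3$, $\eta_1\equiv1$ and $\mathrm R(\Phi)\equiv0$. In particular, $\eta_1$ has slope zero. Take $\varepsilon_1=\varepsilon_2=1/5$ and the samples $(0,3a)$ and $(1,-2a)$, where $a=25/\lambda$. Backpropagation gives $u_1=U_2=-a$ and $U_1=2a$. Hence Assumption~\ref{ass:a} holds with $\nu=1$ and $c_0=1/(3a)$, and the bound~\eqref{eq:old} equals $1+\frac45\ln3<2$.

After the update, there are $s_1,s_2,s_3\in[0.9,1.1]$ such that
\[
 \hat\eta_1(x)=1+25s_1-50s_2\,x,\qquad \widehat A_2=1+25s_3 .
\]
Thus $\hat\eta_1(0)>0>\hat\eta_1(1)$ and $\widehat A_2\neq0$. The realisation always has a kink in $(0,1)$, so it has two pieces, both in the sense of Definition~\ref{def:pieces} and in that of~\cite{KKP}.
\end{proof}

\begin{proposition}\label{prop:equality}
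For every $N_1\in\N$ and $\varepsilon_1=\varepsilon_2>0$, there is an update that satisfies Assumptions~\ref{ass:a} and~\ref{ass:b} and attains~\eqref{eq:new}.
\end{proposition}

\begin{proof}
Choose $\beta>0$ with $\delta\coloneqq\varepsilon_1(\beta+\frac12)\ge1$. Let all weights equal $1$ and all biases equal $\beta$. Use a single sample at $x_1=0$, with its label chosen so that the derivative of the loss with respect to the output is $g=(\beta+\frac12)/\lambda$. Then $U_1=0$, and $(u_1)_k=g$ and $(U_2)_k=g\beta$ for all $k$. Therefore $(\hat\eta_1)_k(x)=x+(\widehat b_1)_k$, and both assumptions hold with $c_0N^\nu=N_1/g$.

The biases $(\widehat b_1)_k$ are independent and uniform on the interval of length $\delta$ centred at $-\frac12$. Each hidden neuron thus has a kink in $(0,1)$ with probability $1/\delta$. Almost surely these kinks are distinct and all entries of $\widehat A_2$ are non-zero. The expected number of pieces is therefore $1+N_1/\delta=1+c_0N^\nu/(\lambda\varepsilon_1)$.
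\end{proof}

\end{document}
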